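\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{thr}{Theorem}
\newtheorem{lmm}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prp}{Proposition}
\newtheorem{dff}{Definition}
\newtheorem{rmk}{Remark}

\newcommand{\lea}{<^+}
\newcommand{\gea}{>^+}
\newcommand{\lel}{<^{\log}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\renewcommand{\r}{\mathbf{r}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\Hold}{\mathrm{Hold}}
\newcommand{\Price}{\mathrm{Price}}
\newcommand\ceil[1]{{\lceil#1\rceil}}
\newcommand\floor[1]{{\lfloor#1\rfloor}}

\title{Game Derandomization and the Price of Breaking Even}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
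Epstein's game derandomization yields a deterministic player that scores $\sqrt N$ in $N$ turns of {\sc Even-Odds}, with Kolmogorov complexity essentially bounded by the opponent's information with the halting sequence. We determine how far this extends to other zero-sum stage games. For every integer stage game of value zero and every target score of size $o(N)$, we find the complexity needed against the worst deterministic opponent with bounded halting information. Complexity is conditional on $N$ and the target, and the bounds match up to a factor $1\pm\epsilon$ and an additive constant. The answer is governed by two depths, read off from the payoff matrix. The {\sc Even-Odds} bound extends to exactly the games of depth one. In a game with four actions, breaking even costs $\frac16\log N+O(\log\log N)$ bits and scoring $\sqrt N$ costs $\Theta(N^{1/4})$ bits. If the depth is finite and every action can lose, then $h=o(N)$ bits of halting information raise the price by $h$, to the same precision.
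\end{abstract}

\section{The Minotaur's Two Tables}
\label{sec:tables}
Once out of the labyrinth of \cite{Epstein24}, the hero agrees to gamble with the minotaur for $N$ nights. The tavern has a front table and a back table. Every night, each of them secretly picks a table and a bit. If they meet at a table, they play {\sc Even-Odds}: the hero gains a coin if the bits differ and loses one otherwise. If the hero heads for the back while the minotaur sits in front, he is stopped and pays a toll of one coin. If the hero sits in front and the minotaur in back, nothing happens.

The game is fair. By playing random bits, the hero loses nothing on average at the front, and the minotaur loses nothing on average at the back. But the hero must follow a deterministic program, which is told $N$ and the target score and may be tailored to the minotaur. Suppose the minotaur is deterministic and not exotic, meaning that the halting sequence has only $O(1)$ bits of information about him. With one table, a program of constant length wins $\sqrt N$ coins \cite{Epstein24}. With two tables and the worst such minotaur, the outlook changes.

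\begin{center}
\textit{The hero needs about $\frac16\log N$ bits just to break even,\\ and $\Theta(N^{1/4})$ bits to win $\sqrt N$ coins.}
\end{center}

Here is the informal reason. Let a random hero go to the back with probability $p$. If the minotaur stays in back, the score drifts by about $\sqrt{pN}$. If he stays in front, the tolls keep the hero's lead below about $1/p$. So the hero can hope for a lead of $N^{1/3}$, at $p=N^{-1/3}$. He must then keep it, while the minotaur can force a fair bet every night. The lead survives with probability about $N^{1/3}/N^{1/2}=N^{-1/6}$. The following theorem converts probabilities to bits. In it, $\K$ is prefix complexity, $\HH$ is the halting sequence, and $\I(x;\HH)=\K(x)-\K(x|\HH)$.

\begin{thr}[Epstein; Theorem 1 in \cite{Epstein24}]
\label{thr:ep}
Suppose a computable probabilistic agent $\p$ beats a computable deterministic environment $\q$ with probability at least $p$. Then $\q$ is beaten by a deterministic agent of complexity $\lel\K(\p)-\log p+\I(\langle\p,\q\rangle;\HH)$.
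\end{thr}

Theorem 11 in \cite{Epstein24} states that the {\sc Even-Odds} bound, with a score proportional to $\sqrt N$, holds for every zero-sum stage game. Its proof takes uniform play to have mean zero and a fixed variance, whatever the opponent does. The two tables show that this assumption cannot be weakened to fairness. Theorem \ref{thr:tight} gives matching upper and lower bounds for all fair games, for targets up to a small multiple of $N$. Theorem \ref{thr:exotic} shows that the last two terms of Theorem \ref{thr:ep} are needed simultaneously, in every fair game of finite depth where each action can lose.

\section{Setup}
Logarithms are binary, $x^+=\max\{x,0\}$, and $x^-=\max\{-x,0\}$. We write $x\lea y$ for $x<y+O(1)$, and $x\lel y$ for $x<y+O(\log(|y|+2))$. Hidden constants may depend on the stage game and on $\epsilon$. They do not depend on the number of turns, the target, or the players.

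A \textit{stage game} is an integer matrix $M$ with entries in $[-D,D]$, where $D\geq1$ is an integer. The agent picks a row $a$, the environment simultaneously picks a column $b$, and the agent gains $M(a,b)$. Both actions are then revealed. The minimax value of a matrix is denoted by $\val$, and $M$ is \textit{fair} if $\val(M)=0$. All our games are fair. Any rational game can be made so by subtracting its value and clearing denominators, after which scores measure the excess over the value.

The game is repeated $N\geq1$ times, and $X_t$ is the score after $t$ turns. Given an integer target $S$, the agent \textit{wins} if $X_N\geq S$. Deterministic players are identified with their finite tables of moves. Unless we say otherwise, the universal machine is relativized to $\langle N,S\rangle$.

Let $P(N,S)$ be the winning probability when both sides randomize optimally. Thus $P(0,S)$ is $1$ for $S\leq0$ and $0$ otherwise, and
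$$P(N,S)=\val\big[P(N-1,S-M(a,b))\big]_{a,b}.$$
This recursion computes optimal strategies with rational probabilities for both sides. We use two known results, which hold uniformly relative to any string. Here $\m$ is the universal lower computable semi-measure.

\begin{thr}[EL Theorem, \cite{Levin16}]
\label{thr:el}
For a nonempty finite set $W$ of strings, $\min_{x\in W}\K(x)\lel-\log\m(W)+\I(W;\HH)$.
\end{thr}

\begin{lmm}[Lemma 2 in \cite{Epstein24}]
\label{lmm:cons}
If $f$ is partial computable and $f(x)$ is defined, then $\I(f(x);\HH)\lea\I(x;\HH)+\K(f)$.
\end{lmm}

By Kraft's inequality, a string $x$ drawn from any probability $\nu$ satisfies
\begin{equation}
\label{eq:kraft}
\K(x|\HH)\geq-\log\nu(x)-2\quad\textrm{with probability at least }3/4.
\end{equation}

\section{The Depth of a Stage Game}
In this section we measure how well the environment can refuse to gamble. We repeatedly delete the columns on which the agent can place a fair bet.

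\begin{dff}[Depth]
Let $B_0$ be the set of all columns. Suppose $B_{i-1}$ is nonempty and the restriction of $M$ to these columns has value $0$. Let $A_i$ be the set of rows used by some optimal strategy in this restriction, and let $B_i$ be the set of columns in $B_{i-1}$ that are identically zero on $A_i$.

The \emph{depth} $d\geq1$ is the first $i$ for which $B_i$ is empty or the restriction to $B_i$ has positive value. If there is no such $i$, then $d=\infty$. The \emph{mirror depth} $d^*$ is the depth of $-M^{T}$. With $1/\infty=0$, we set
$$\alpha=\frac1{d+1},\qquad\beta=\frac1{d^*+1}.$$
\end{dff}

Let $M_\eta(a,b)=M(a,b)+\eta M(a,b)^2$ and $g(\eta)=\val(M_\eta)$. Mills \cite{Mills56} found the first derivative of a perturbed value; see \cite{ChatterjeeOlSa} for polynomial perturbations. We need the exact order of vanishing. Ranking actions by powers of a small parameter, as below, is familiar from concurrent reachability games \cite{AlfaroHeKu07}.

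\begin{lmm}
\label{lmm:order}
If $d=\infty$, then $g(\eta)=0$ for all small $\eta>0$. Otherwise $g(\eta)/\eta^d$ has a positive finite limit as $\eta\downarrow0$, and $M$ has at least $2d$ rows.
\end{lmm}
\begin{proof}
Throughout, $\eta>0$ is small, so $g(\eta)\geq0$. In the restriction to $B_{i-1}$, take an optimal row strategy $p_i$ with support $A_i$. By strict complementarity \cite{GaleSh50}, there is an optimal column strategy $q_i$ against which every row outside $A_i$ has negative payoff. Put $A_0=\emptyset$. The sets $A_i$ increase, because $p_{i-1}$ remains optimal at stage $i$.

If some $q_i$ is supported in $B_i$, then $M_\eta q_i$ is zero on $A_i$ and negative elsewhere, so $g(\eta)=0$. This occurs when $d=\infty$, since the sets $B_i$ stabilize.

Let $d<\infty$, and let $p_{d+1}$ be optimal in the restriction to $B_d$ (omit it if $B_d=\emptyset$). For a small constant $\kappa>0$, give the rows of $M_\eta$ the weights
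$$\sum_{i=1}^{d+1}(\kappa\eta)^{i-1}p_i.$$
Against a column in $B_{i-1}\setminus B_i$, each $p_j$ with $j<i$ earns exactly $0$. The strategy $p_i$ earns at least $\pi_i\eta$, where $\pi_i$ is its least positive probability. So the total is at least $(\kappa\eta)^{i-1}\pi_i\eta-2D(\kappa\eta)^i=\Omega(\eta^i)$. Against a column in $B_d$, only $p_{d+1}$ contributes, and it gives $\Omega(\eta^d)$. The weights sum to at most $2$, so $g(\eta)=\Omega(\eta^d)$.

For a large constant $C$, give the columns of $M_\eta$ the weights
$$\sum_{i=1}^d(C\eta)^{d-i}q_i.$$
A row in $A_i\setminus A_{i-1}$ earns $0$ against $q_j$ for $j>i$, and at most $D^2\eta$ against $q_i$. For $j<i$ it earns at most $-\sigma$, where $\sigma>0$ does not depend on $C$. So its total is $O(\eta^d)$ if $i=1$, and at most $(C\eta)^{d-i}\eta(D^2-C\sigma)\leq0$ if $i>1$. Rows outside $A_d$ have negative totals. Thus $g(\eta)=O(\eta^d)$.

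By \cite{ShapleySn50}, the value of a matrix game is the determinant of some square submatrix divided by the nonzero sum of its cofactors. So $g(\eta)$ always agrees with one of finitely many rational functions. On a small interval $(0,\eta_0)$ the distinct ones have no poles and do not meet, so the continuous function $g$ follows just one. Hence the limit exists.

Finally, since $g(\eta)>0$, each $q_i$ uses a column in $B_{i-1}\setminus B_i$. That column has mean zero under $p_i$ and is not zero on $A_i$. So it has two nonzero entries in $A_i$, and both lie outside $A_{i-1}$.
\end{proof}

Following the treatment of games of survival by Milnor and Shapley \cite{MilnorSh57}, for $\lambda\neq0$ we set
$$u_\lambda(z)=\frac{e^{\lambda z}-1}{\lambda},\qquad\gamma(\lambda)=\val\big[u_\lambda(M(a,b))\big]_{a,b},$$
and $\gamma(0)=0$. The function $\gamma$ is continuous and nondecreasing. An optimal strategy for either side in this matrix game is called a \textit{$\lambda$-strategy}.

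\begin{cor}
\label{cor:gamma}
If $d<\infty$, there is $c>0$ with $\gamma(\lambda)\sim c\lambda^d$ as $\lambda\downarrow0$. If $d=\infty$, then $\lambda_0=\sup\{\lambda:\gamma(\lambda)=0\}$ lies in $(0,\infty]$. The same statements hold for $-\gamma(-\lambda)$ and $d^*$, with other constants.
\end{cor}
\begin{proof}
For $|z|\leq D$ and small $\lambda>0$, $u_\lambda(z)$ lies between the two values $z+(1\pm\epsilon)\lambda z^2/2$. So $\gamma(\lambda)$ lies between the values $g((1\pm\epsilon)\lambda/2)$, and Lemma \ref{lmm:order} applies. Replacing $M$ by $-M^T$ replaces $\gamma(\lambda)$ by $-\gamma(-\lambda)$.
\end{proof}

The constants $c$ and $\lambda_0$ keep this meaning. When $d<\infty$, we put $m=d+1$, $\theta=1+1/d$, $b_0=\theta^{-1}(mc)^{-1/d}$, and
$$J(N,S)=\max_{\lambda\geq0}\,(\lambda S-cN\lambda^m)=b_0\left(S^+/N^\alpha\right)^\theta.$$

\section{Four Tactics}
In this section we give two tactics to the environment and two to the agent. Each works against any opposing strategy.

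\begin{lmm}[Containing]
\label{lmm:contain}
For $\lambda>0$, the environment can ensure that $\E\,e^{\lambda(X_n-X_0)}\leq e^{n\lambda\gamma(\lambda)}$.
\end{lmm}
\begin{proof}
Under its $\lambda$-strategy, each payoff $Z$ satisfies $\E\,e^{\lambda Z}\leq1+\lambda\gamma(\lambda)$, conditionally on the past.
\end{proof}

\begin{lmm}[Knocking Down]
\label{lmm:knock}
Let $d^*<\infty$ and $x,n\geq1$. The environment can make the score fall by at least $x$ at some time within $n$ turns, except with probability $O(xn^{-\beta})$.
\end{lmm}
\begin{proof}
Let $X_0=0$, $\mu=n^{-\beta}$, and $\tau=\mu|\gamma(-\mu)|$. By Corollary \ref{cor:gamma}, $\tau=\Omega(1/n)$. The environment plays its $(-\mu)$-strategy, so each payoff $Z$ satisfies $\E\,e^{-\mu Z}\geq1+\tau$. Hence
$$Y_t=1-(1+\tau)^{-t}e^{-\mu(X_t+x+D)},$$
stopped when $X_t\leq-x$, is a nonnegative supermartingale with $Y_0\leq\mu(x+D)$. If it has not stopped by turn $n$, then $Y_n\geq1-(1+\tau)^{-n}=\Omega(1)$. Markov's inequality finishes the proof.
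\end{proof}

The agent's tactics rest on one comparison. Suppose $f'>0$ and $f''\geq\lambda f'$ on $[x-D,x+D]$. Integrating $(\ln f')'\geq\lambda$ twice gives $f(x+z)\geq f(x)+f'(x)u_\lambda(z)$ for $|z|\leq D$. So under the agent's $\lambda$-strategy,
\begin{equation}
\label{eq:compare}
\E f(x+Z)\geq f(x)+f'(x)\gamma(\lambda).
\end{equation}

\begin{lmm}[Holding]
\label{lmm:hold}
There is a constant $R_0\geq1$ with the following property. Let $R=R_0N^\beta$. From an integer score $X_0\geq1$, the agent can ensure, for all $t\leq N$,
$$\E\left[\tanh(X_t/R)\,;\ X_0,\dots,X_t\geq1\right]\geq\tfrac12\tanh(X_0/R).$$
In particular, the score stays positive with probability at least $\frac12\tanh(X_0/R)$.
\end{lmm}
\begin{proof}
Let $f(x)=\tanh(x/R)$, so $0<f'\leq1/R$ and $f''/f'=-2f/R$. At a score $x\geq1$, the agent plays its $(-\mu)$-strategy, with $\mu=2f(x+D)/R$. By Equation \ref{eq:compare}, the expectation of $f$ drops by at most $|\gamma(-\mu)|/R$.

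Note that $\mu\leq2/R$. If $d^*=\infty$, there is no drop once $R_0$ is large. Otherwise, concavity gives $\mu\leq2(D+1)f(x)/R$. So the drop is $O(f(x)R^{-d^*-1})$, which is at most $f(x)/2N$ for large $R_0$. Discarding plays that reach a score $\leq0$ does not lower the expectation, since $f\leq0$ there. Finally, $(1-1/2N)^N\geq1/2$.
\end{proof}

To climb at the optimal rate, the agent adjusts $\lambda$ to the distance and time that remain.

\begin{lmm}[Climbing]
\label{lmm:climb}
Let $d<\infty$ and $\epsilon>0$. There is $\delta>0$ such that, for large $N$ and $0\leq S\leq\delta N$, the agent can reach a score $\geq S$ at some time within $N$ turns with probability $\Omega(e^{-(1+\epsilon)J(N,S)})$.
\end{lmm}
\begin{proof}
We may assume $S\geq CN^\alpha$ for a large constant $C$, since raising a smaller target to $\ceil{CN^\alpha}$ leaves $J=O(1)$. Choose $\eta\in(0,1)$ with $(1+\eta)^3\leq1+\epsilon$, and then $\rho\in(0,1)$ with $\eta^\theta\rho^{1-\theta}\geq8$. Define
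$$y_t=(1+\eta)S-X_t,\qquad r_t=(1+\rho)N-t,\qquad\Phi(y,r)=(1+\eta)b_0y^\theta r^{1-\theta}.$$
Let $\Phi_t=\Phi(y_t,r_t)$. Then $1\leq\Phi_0\leq(1+\epsilon)J(N,S)$. Stop when $X_t\geq S$, or $y_t\geq2y_0$, or $t=N$. If we stop with $X_t<S$, then $\Phi_t\geq2\Phi_0$. In the case $t=N$ this follows from the choice of $\rho$.

We show that the agent can make $e^{-\Phi_t}$ a submartingale. At a time $t$ before stopping, write $y=y_t\in(\eta S,4S)$ and $r=r_{t+1}\in[\rho N,2N]$. Let
$$\lambda=\partial_y\Phi(y,r)=(1+\eta)\left(\frac{y}{mcr}\right)^{1/d},\qquad f(x)=e^{-\Phi((1+\eta)S-x,\,r)}.$$
Below, $o(1)$ tends to zero uniformly as $C\to\infty$ and $\delta\to0$. We have $\lambda=o(1)$, $D/y=o(1)$, and $\lambda y=\theta\Phi(y,r)=\Omega(C^\theta)$. At $x=X_t$,
$$f'/f=\lambda,\qquad f''/f'=\lambda-(\theta-1)/y.$$
The same formulas at nearby points give $f''/f'\geq\lambda'$ within distance $D$ of $X_t$, for some $\lambda'=(1-o(1))\lambda$. The agent plays its $\lambda'$-strategy. Then
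\begin{align}
\label{eq:cl1}
\E f(X_{t+1})&\geq f(X_t)\exp\big((1-o(1))c\lambda^m\big)\\
\nonumber
&=f(X_t)\exp\left((1-o(1))(1+\eta)^d\frac{\lambda y}{mr}\right)\\
\label{eq:cl2}
&\geq e^{-\Phi_t}.
\end{align}
Equation \ref{eq:cl1} is due to Equation \ref{eq:compare} and Corollary \ref{cor:gamma}. Equation \ref{eq:cl2} holds for large $C$ and small $\delta$, because $\Phi(y,r)-\Phi(y,r+1)\leq|\partial_r\Phi(y,r)|=\lambda y/(mr)$.

Optional stopping gives $e^{-\Phi_0}\leq\Pr[S\textrm{ is reached}]+e^{-2\Phi_0}$. So the probability is at least $e^{-\Phi_0}/2$.
\end{proof}

\section{Winning Probabilities}
In this section we combine the tactics to estimate $P(N,S)$. The agent can build a lead of order $N^\alpha$, but it takes a lead of order $N^\beta$ to be safe. The idea of switching between fast and slow play according to the position appears in work on controlled martingales \cite{GurelPeZe13}. There a single controller chooses among variances bounded away from zero. Here two players contest the variance, and it can vanish. The related question of when a player can beat the $\sqrt N$ scale in approachability is studied in \cite{PerchetMa13}.

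\begin{dff}[Price]
Let $\Hold(N,S)=\left(\log\frac{N^\beta}{N^\alpha+S^-}\right)^+$. With $\infty\cdot0=0$, let
$$\Price(N,S)=\begin{cases}\Hold(N,S)+J(N,S)\log e&\textrm{if }d<\infty,\\ \max\{\Hold(N,S),\ \lambda_0S^+\log e\}&\textrm{if }d=\infty.\end{cases}$$
\end{dff}

A single knock-down is not enough for the environment, because the agent may climb again near the end. So the environment knocks down on every time scale.

\begin{lmm}
\label{lmm:scales}
Let $d<\infty$ and $Q_n=\sup_SP(n,S)\exp(Sn^{-\alpha})$. Then $Q_n=O(n^{-(\beta-\alpha)^+})$. Furthermore, for $t\geq n$ and $\lambda=n^{-\alpha}$,
\begin{equation}
\label{eq:extend}
P(t,S)\leq Q_n\exp\big(t\lambda\gamma(\lambda)-\lambda S\big).
\end{equation}
\end{lmm}
\begin{proof}
For Equation \ref{eq:extend}, the environment contains for $t-n$ turns and then plays optimally. Since $\lambda\gamma(\lambda)=O(\lambda^m)$ on $(0,1]$, Lemma \ref{lmm:contain} and Markov's inequality give $Q_n=O(1)$. This settles the case $\beta\leq\alpha$.

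Let $\beta>\alpha$ and $n\geq2$. Put $r=\floor{n/2}$, $\lambda=r^{-\alpha}$, and $\lambda'=n^{-\alpha}\leq2^{-\alpha}\lambda$. As $n\leq3r$, Equation \ref{eq:extend} gives a constant $C$ with
$$P(t,S)\leq CQ_re^{-\lambda S}\qquad\textrm{for }r\leq t\leq n.$$
Choose a positive integer $L=O(n^\alpha)$ with $Ce^{-(\lambda-\lambda')L}\leq1/4$. If $S\geq L$, then $P(n,S)e^{\lambda'S}\leq Q_r/4$.

If $S<L$, the environment spends up to $r$ turns knocking the score down by $x=L-S$. On success, the target is at least $L$ away and at least $r$ turns remain. By Lemma \ref{lmm:knock},
$$P(n,S)e^{\lambda'S}\leq O(n^{-\beta})\,xe^{-\lambda'x}e^{\lambda'L}+Q_r/4.$$
Now $xe^{-\lambda'x}\leq n^\alpha$ and $\lambda'L=O(1)$, so $Q_n\leq Q_r/4+O(n^{\alpha-\beta})$. Since $(n/r)^{\beta-\alpha}\leq\sqrt3<2$, we get $n^{\beta-\alpha}Q_n\leq\frac12r^{\beta-\alpha}Q_r+O(1)$. Thus $n^{\beta-\alpha}Q_n$ is bounded.
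\end{proof}

\begin{thr}[Winning Probabilities]
\label{thr:prob}
For every fair stage game and $\epsilon\in(0,1)$, there is $\delta>0$ such that, for all $N$ and $S\leq\delta N$,
$$(1-\epsilon)\Price(N,S)\lea-\log P(N,S)\lea(1+\epsilon)\Price(N,S).$$
If the price is infinite, this means $P(N,S)=0$. If $d<\infty$ and $S\leq0$, the inequalities hold with $\epsilon=0$.
\end{thr}
\begin{proof}
It suffices to prove the bounds with $O(\epsilon)$ in place of $\epsilon$. We may take $N$ large. Indeed, after decreasing $\delta$, the remaining $N$ have $S\leq0$ and $\Price=O(1)$, and Lemma \ref{lmm:hold} gives $P=\Omega(1)$.

\medskip\noindent\textit{Finite depth, the agent.} Let $L=\ceil{N^\alpha}$. The agent climbs to $S^++L$ and then holds the score above $S-1$. We have $J(N,S^++L)\leq(1+\epsilon)J(N,S)+O(1)$. By Lemmas \ref{lmm:hold} and \ref{lmm:climb},
$$P(N,S)=\Omega\left(e^{-(1+\epsilon)^2J}\tanh\frac{L+S^-}{R}\right)=\Omega\left(e^{-(1+\epsilon)^2J}\,2^{-\Hold}\right).$$

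\medskip\noindent\textit{Finite depth, the environment.} First let $S\leq0$. If $\beta\leq\alpha$, the price is zero. Otherwise the environment knocks the score down to $S$ or below within $\floor{N/2}$ turns, skipping this step if $S=0$, and then plays optimally. By Lemmas \ref{lmm:knock} and \ref{lmm:scales},
$$P(N,S)\leq O(S^-N^{-\beta})+\max_{N/2\leq n\leq N}Q_n=O\big((S^-+N^\alpha)N^{-\beta}\big).$$
Since $J=0$ here, this and the agent's bound prove the claim with $\epsilon=0$.

Now let $S>0$, so $\Hold=(\beta-\alpha)^+\log N$. The maximum defining $J$ is attained at $\lambda_*=(S/(mcN))^{1/d}$, and $J=dcN\lambda_*^m$. If $N\lambda_*^m\leq1$, then $J=O(1)$ and $P(N,S)\leq Q_N$ suffices. Otherwise apply Equation \ref{eq:extend} with $t=N$ and $n=\ceil{\lambda_*^{-m}}\leq N$. As $\delta\to0$, we have $\lambda_*\to0$ and $n^{-\alpha}/\lambda_*\to1$. So $P(N,S)\leq Q_ne^{-(1-\epsilon)J}$ for small $\delta$. Since $N/n=O(J)$, Lemma \ref{lmm:scales} gives $Q_n=O(J2^{-\Hold})$. The factor $J$ is $O(e^{\epsilon J})$.

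\medskip\noindent\textit{Infinite depth, the environment.} For $S>0$, containing with $\lambda\uparrow\lambda_0$ gives $P(N,S)\leq e^{-\lambda_0S}$. If $\beta=0$, then $\Hold=0$ and we are done. Otherwise fix $\lambda\in(0,\lambda_0)$. The environment knocks the score down by $S^-+\ceil{(\ln N)/\lambda}$ and then contains, so
$$P(N,S)\leq O\big((S^-+\ln N)N^{-\beta}\big)+1/N.$$
If $S^-\geq\ln N$, this gives $-\log P\gea\Hold$. If not, it gives $-\log P\gea\beta\log N-\log\ln N\gea(1-\epsilon)\Hold$.

\medskip\noindent\textit{Infinite depth, the agent.} For $S\leq0$, holding above $S-1$ gives $P=\Omega(2^{-\Hold})$. Let $S>0$ and $\lambda_0<\infty$. This time the agent holds first and climbs last. Put $\lambda=(1+\epsilon)\lambda_0$ and $\tau=\lambda\gamma(\lambda)>0$. Choose $n=O(S)$ with $(1+\tau)^{-n}\leq e^{-\lambda S}/2$. For small $\delta$, $n\leq N$.

Suppose $n$ turns remain and the score is $x\in[0,S)$. Under the agent's $\lambda$-strategy, $(1+\tau)^{-t}e^{\lambda(X_t-S)}$ is a submartingale, where $t$ counts from that moment. Stopping it on reaching $S$ gives
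$$e^{\lambda(x-S)}\leq e^{\lambda D}\Pr[S\textrm{ is reached}]+e^{-\lambda S}/2.$$
Once at $S$ or above, the agent stays there with probability $\Omega(n^{-1/2})$, by Lemma \ref{lmm:hold}. So from any $x\geq0$ it wins with probability $\Omega(S^{-1/2})w(x)$, where $w(x)=\min\{1,e^{\lambda(x-S)}\}$.

During the first $N-n$ turns the agent holds above $-1$, so
$$\E\left[\tanh\frac{X_{N-n}+1}{R}\,;\ X_{N-n}\geq0\right]=\Omega(1/R).$$
For $x\geq0$, we have $\tanh\frac{x+1}R=O(\min\{1,e^{\lambda x}/R\})=O(\max\{1,e^{\lambda S}/R\})\,w(x)$. Therefore $P(N,S)=\Omega(S^{-1/2}/\max\{R,e^{\lambda S}\})$, which is the required bound.
\end{proof}

\section{Tight Bounds}
In this section we show that the price is the number of bits the agent needs. Advice for repeated matrix games, against an input sequence fixed in advance, was studied on the linear scale in \cite{Mikkelsen15}. Here the environment reacts to the agent, and the target is sublinear.

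\begin{thr}[Tight Bounds]
\label{thr:tight}
For every fair stage game and $\epsilon\in(0,1)$, there is $\delta>0$ such that the following hold for all $N$ and $S\leq\delta N$.
\begin{enumerate}
\item If the price is finite, then against every deterministic environment $\q$ some deterministic agent $\p$ wins, with
$$\K(\p)\lel(1+\epsilon)\Price(N,S)+\I(\q;\HH).$$
\item There is a deterministic environment $\q$ with $\I(\q;\HH)=O(1)$ against which every winning deterministic agent $\p$ has
$$\K(\p)\gea(1-\epsilon)\Price(N,S).$$
\end{enumerate}
If $d<\infty$ and $S\leq0$, both statements hold with $\epsilon=0$.
\end{thr}
\begin{proof}
Let $s=-\log P(N,S)$. By Theorem \ref{thr:prob}, it suffices to prove both bounds with $s$ in place of $(1\pm\epsilon)\Price$.

The first is Epstein's argument applied to the optimal agent. Sampling that agent's move independently at each history gives a computable probability on tables. So the set $W$ of tables that win against $\q$ has $-\log\m(W)\lea s$. Since $W$ is computable from $\q$, Theorem \ref{thr:el} and Lemma \ref{lmm:cons} apply.

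For the second, sample a table $\q$ from the optimal environment in the same way, and call its law $\nu$. Each deterministic agent wins with probability at most $2^{-s}$. So with probability at least $1/2$, no agent of complexity less than $s-1$ wins. (If $s=\infty$, no agent wins at all.) Choose such a $\q$ that also satisfies Equation \ref{eq:kraft}. Since $\nu$ is computable, $\K(\q)\lea-\log\nu(\q)$, and thus $\I(\q;\HH)=O(1)$.
\end{proof}

\section{Exotic Environments}
An environment that knows which short programs halt can defeat them all by majority vote \cite{BarzdinFr72}. Defeating all $k$-bit agents this way uses about $k$ bits of halting information. To show that the price and the information \textit{add}, we need a cheaper environment. Ours plays at random and identifies only the agents that come close to winning.

\begin{thr}[Price Plus Information]
\label{thr:exotic}
Let $M$ be a fair stage game of finite depth with a negative entry in every row. For every $\epsilon\in(0,1)$ there is $\delta>0$ such that the following holds whenever $|S|\leq\delta N$ and $0\leq h\leq\delta N$. There is a deterministic environment $\q$ with $\I(\q;\HH)\lea h$ against which every winning deterministic agent $\p$ has
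$$\K(\p)\gea(1-\epsilon)\big(\Price(N,S)+h\big).$$
\end{thr}
\begin{proof}
We prove this with $3\epsilon$ in place of $\epsilon$, for $\epsilon<1/3$. Write $V=\Price(N,S)$. If $h\leq\epsilon V$ or $V+h=O(1)$, Theorem \ref{thr:tight} suffices. So assume that $h>\epsilon V$ and that $N$ and $V+h$ are large. Set
$$k=\floor{(1-3\epsilon)(V+h)},\qquad S'=S-(D+1)(k+1).$$
For small $\delta$, $S'>-N$. Let $U_t=X_t-(N-t)$, so $U_0=-N$ and $U_N=X_N$. We say that an \textit{alarm} sounds the first time $U_t\geq S'$. Since $U$ rises by at most $D+1$ per turn, $U_t\leq S'+D$ at the alarm.

Alarms are rare when the environment plays optimally for the target $S'$. Indeed, an agent that sounds the alarm with $r$ turns left has score at least $S'+r$. It could switch to an optimal strategy of $M$. Its remaining gain would have nonnegative mean and be at most $Dr$, so it would be at least $-r$ with probability at least $1/(D+1)$. Hence every agent sounds the alarm with probability at most $(D+1)P(N,S')$.

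Sample a table $\r$ from this environment. Its law $\nu$ is computable from $k$. Let $F$ be the set of deterministic agents of complexity less than $k$ that sound the alarm against $\r$. By Markov's inequality and Equation \ref{eq:kraft}, we can fix $\r$ with
\begin{equation}
\label{eq:choice}
|F|\leq4(D+1)2^kP(N,S'),\qquad\K(\r|\HH)\geq-\log\nu(\r)-2.
\end{equation}

The environment $\q$ follows $\r$ until the alarm. On each later turn it considers the members of $F$ that are consistent with the history, and plays a column that is negative against their most common next row. Ties are broken by a fixed rule. If no member is consistent, it plays the first column.

Let $\K(\p)<k$. If $\p$ never sounds the alarm, then $X_N<S'<S$. Otherwise $\p\in F$, because $\q$ and $\r$ agree until the alarm. After the alarm, a turn on which $\p$ plays the most common row does not raise $U$. Any other turn at least halves the set of consistent agents, so there are fewer than $k$ such turns. Hence $X_N\leq S'+D+(D+1)k<S$, and $\p$ loses.

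It remains to bound the information. Given $\r$, $k$, and $|F|$, one can enumerate $F$ until it is complete and so compute $\q$. Thus
\begin{align}
\label{eq:ex1}
\I(\q;\HH)&\lea\K(\r,k,|F|)-\K(\r|\HH)\\
\label{eq:ex2}
&\lea\big(k+\log P(N,S')\big)^++O(\log k)\\
\label{eq:ex3}
&\lea\big((1+\epsilon)k-(1-\epsilon)V\big)^++O(\log k)\\
\label{eq:ex4}
&\lea(1-2\epsilon)h+O(\log h)\lea h.
\end{align}
Equation \ref{eq:ex1} is due to Lemma \ref{lmm:cons}. Equation \ref{eq:ex2} uses Equation \ref{eq:choice} and $\K(\r|k)\lea-\log\nu(\r)$. For Equation \ref{eq:ex3}, note that $\Price(N,\cdot)$ has Lipschitz constant $O(N^{-\alpha}+\delta^{1/d})$ on $(-\infty,\delta N]$. So $\Price(N,S')\geq V-\epsilon(k+1)$, and Theorem \ref{thr:prob} applies. Equation \ref{eq:ex4} follows from the definition of $k$ and from $h>\epsilon V$.
\end{proof}

\section{Revisiting the Tavern}
Suppose the tavern has $j$ tables, numbered from the front. Players at the same table play {\sc Even-Odds}. The hero pays one coin if his table has the higher number, and nothing happens if it has the lower one. Call this fair game $T_j$.

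\begin{prp}
The game $T_j$ has $d=j$, $d^*=1$, and $c=2^{-j}$. Every pair $(d,d^*)\in\{1,2,\dots,\infty\}^2$ occurs in a fair game with payoffs in $\{-1,0,1\}$.
\end{prp}
\begin{proof}
If one side picks its bit uniformly, the other side's bit is irrelevant. So $g(\eta)$ is the value of the $j\times j$ matrix with $\eta$ on the diagonal, $\eta-1$ below it, and $0$ above it. For $\eta>0$, the column weights $\eta^{-i}$ give every row the total $1$, and the row weights $\eta^{i-j-1}$ give every column the total $1$. Thus
$$g(\eta)=1/(\eta^{-1}+\dots+\eta^{-j})\sim\eta^j,$$
so $d=j$ and $\gamma(\lambda)\sim(\lambda/2)^j$. For $\eta<0$, the top left entry is a saddle point. So $g(\eta)=\eta$ and $d^*=1$.

Adding a zero column to $T_1$ gives depths $(\infty,1)$, and mirroring swaps the depths. Finally, place two games in a block diagonal matrix. If their perturbed values $v,v'$ are positive, the new perturbed value is $vv'/(v+v')$. If either is zero, it is zero. So each depth of the new game is the larger of the two old ones. Combining $(d,1)$ with $(1,d^*)$ gives $(d,d^*)$.
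\end{proof}

Since $T_j$ has $2j$ rows, the bound on the number of rows in Lemma \ref{lmm:order} is sharp. For the two tables of Section \ref{sec:tables},
$$\Price(N,S)=\left(\log\frac{N^{1/2}}{N^{1/3}+S^-}\right)^++\frac{4\log e}{3\sqrt3}\cdot\frac{(S^+)^{3/2}}{N^{1/2}}.$$
Theorem \ref{thr:tight} now describes the hero's position against the worst minotaur who is not exotic. For $2\leq k\leq\frac16\log N$, limiting the loss to $2^{-k}\sqrt N$ coins costs $k+O(\log k)$ bits, so each bit roughly halves the loss. Breaking even costs $\frac16\log N+O(\log\log N)$ bits. Winning $\sqrt N$ coins costs $\Theta(N^{1/4})$ bits.

\begin{cor}[The Scope of {\sc Even-Odds}]
\label{cor:scope}
Fix a fair stage game and a constant $\kappa>0$. Let $N$ be large and $S=\ceil{\kappa\sqrt N}$.
\begin{enumerate}
\item If $d=1$, then against every deterministic $\q$ a deterministic agent of complexity $\lel\I(\q;\HH)$ wins.
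\item If $d\geq2$, there is a deterministic $\q$ with $\I(\q;\HH)=O(1)$ against which every winning deterministic agent has complexity $\Omega(N^{1/2-1/(2d)})$.
\end{enumerate}
\end{cor}
\begin{proof}
If $d=1$, then $\beta\leq\alpha=1/2$ and the price is $O(1)$. If $2\leq d<\infty$, then $J=\Theta(N^{(1/2-\alpha)\theta})=\Theta(N^{1/2-1/(2d)})$. If $d=\infty$, the price is at least $\lambda_0S$. Apply Theorem \ref{thr:tight}.
\end{proof}

\begin{rmk}
Removing the relativization to $\langle N,S\rangle$ changes complexity and information by $O(\log N)$. So the conclusion of Theorem 11 in \cite{Epstein24} fails for every fair game of depth at least two, with any positive constant in front of $\sqrt N$. A fair game in which uniform play has mean zero and positive variance against every column has depth one, in agreement with the argument given there.
\end{rmk}

\section{Conclusion}
For each fixed fair stage game and each sublinear target, we found the complexity of winning against deterministic environments that are not exotic, up to a factor $1\pm\epsilon$ and an additive constant. The depth determines the lead that an agent can build, and the mirror depth determines the lead that it needs. Breaking even costs $((\beta-\alpha)^++o(1))\log N$ bits. When the depth is finite and every action can lose, halting information is charged on top of the price, bit for bit.

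We have not determined the dependence on halting information in games of infinite depth, or in games where the agent has a riskless action. A second open problem is the tradeoff when both the target and the halting information are large fractions of $N$.

\end{document}
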